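# Uniform inference for the nonparametric panel AR(1) model: the quartic root rate and where it binds

Claude

*Autonomous unpublished manuscript*

JEL classification: C12, C14, C23.

## Abstract

In the linear panel AR(1) model with unrestricted initial conditions, the autoregressive coefficient is only second-order identified at a normal random walk. We show that replacing the coefficient by an unknown smooth function $g$ does not worsen the rate. The number of periods $T\ge3$ is fixed, $g$ has $s\ge8$ derivatives with a known bound, and each individual's errors are i.i.d. over time. We construct a confidence set for $g$ with at least nominal coverage in finite samples. Suppose also that initial observations and effects have a known bound, and that the unknown, individual-specific error densities lie in a compact family of smooth bell-shaped densities. Then the sup-norm radius of the set on any compact interval is uniformly $O_p(N^{-1/4})$, without any rank, completeness or stationarity condition. For $T\ge5$, this slow rate can occur only at random walks with normal or log-gamma increments. At every other point the same set shrinks at the rate $(\log N/N)^{s/(2s+1)}$ of nonparametric regression without individual effects. Under mild further conditions on the class, neither rate can be improved.

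## 1 Introduction

This paper asks how badly individual heterogeneity can obscure state dependence in a short panel when the form of the state dependence is unknown. We study a panel autoregression with an unknown smooth function $g$, additive effects and errors that are i.i.d. over time. Under the boundedness and shape conditions of section 2, we determine the worst-case precision of uniformly valid inference on $g$, locate the processes responsible for it, and give one confidence set (CS) that attains the optimal rate both there and elsewhere.

Much is known about the linear case $g(y)=\rho y$. At a homoskedastic random walk the Gaussian information matrix is singular, and $\rho$ is second-order identified in the sense of Sargan (1983). Building on Rotnitzky et al. (2000), Kruiniger (2013) and Ahn and Thomas (2023) show that ML estimators then converge at the rate $N^{-1/4}$. Bun and Kleibergen (2022) study identification robust GMM tests at this point. Kruiniger (2025), our starting point, proposes Quasi LM tests for use near it and derives their power in this "worst case" against hypotheses at distance $N^{-1/4}$. Andrews, Li and Zheng (2026) give uniformly valid intervals in linear models with predetermined regressors.

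It is not clear from this work whether the worst case of the linear model remains the worst case once linearity is dropped. With infinitely many parameters there could be many more singularities, and some could be of third or higher order.

The nonparametric literature that we know of assumes such difficulties away. Su and Lu (2013) recover $g$ from an integral equation of the second kind based on $E(\Delta\varepsilon_{i,t}|y_{i,t-2})=0$. That equation has a unique solution only if no nonconstant $h$ satisfies $E(h(y_{i,t-1})|y_{i,t-2})=h(y_{i,t-2})$, which fails at a driftless random walk. Lee (2014) lets $T$ grow. Hu and Shum (2012) identify much more general dynamic models, but use injectivity conditions.

We obtain three results. Firstly, our CS has uniform radius $O_p(N^{-1/4})$ for $g$ and its first three derivatives, with no logarithmic loss (theorem 1). Secondly, with five or more periods it attains the regression rate of Stone (1982) except at an explicit family of random walks (theorem 2). The normal member of the family is the known singularity. The log-gamma members cannot be seen in the linear model, because the direction in which information vanishes is exponential. Thirdly, both rates are optimal (theorem 3). Point identification is only a short first step (lemma 1). The substance lies in the rates and in the classification.

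Several ingredients are borrowed. Symmetry of pairs of residuals is used in dynamic panels by Honoré (1993). Bun, Carree and Juodis (2017) discuss how a nonnegative variance of the effects helps to choose among roots of the linear likelihood equations, and our restriction (4) is a nonparametric form of that inequality. CSs built from neighbourhoods of the empirical distribution appear in Donoho (1988), and our self-normalized bound is as in Efron (1969). Proving a rate by contradiction along normalized sequences is familiar from mixture models, cf. Chen (1995) and Heinrich and Kahn (2018).

Section 2 sets out the model. Section 3 defines the CS and states its properties, and section 4 gives the lower bounds. Section 5 concludes. All proofs are in the appendix.

## 2 The nonparametric panel AR(1) model

For $i=1,\dots,N$ and $t=2,\dots,T$, let
$$y_{i,t}=g(y_{i,t-1})+\eta_i+\varepsilon_{i,t},\tag{1}$$
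where $N\ge3$ and $T\ge3$ is fixed.

**Assumption CI.** Individuals are independent. Individual $i$ has a type $(y_{i,1},\eta_i,f_i)$, and given the type, $\varepsilon_{i,2},\dots,\varepsilon_{i,T}$ are i.i.d. with distribution $f_i$.

Types may be fixed or random and need not be identically distributed. Their three components may depend on each other in any way. We write $\Pi$ for the average over $i$ of the type distributions, and $P$ for the average distribution of $y_i=(y_{i,1},\dots,y_{i,T})$.

**Assumption G.** For a known integer $s\ge8$ and a known $M>1$, $g$ belongs to
$$\mathcal G=\{g:\ g(0)=0,\ \|g^{(j)}\|_\infty\le M\text{ for }1\le j\le s\}.$$

The bound for $j=s$ means that $g^{(s-1)}$ is Lipschitz. The condition $g(0)=0$ is a normalization. Coverage will require only CI and G. For the rates we add:

**Assumption F.** For a known $R>0$, $|y_{i,1}|\le R$ and $|\eta_i|\le R$. Moreover $f_i\in\mathcal F$, an unknown family of positive densities that is compact in $L^1$ and whose members have uniformly bounded derivatives of orders $0,\dots,s$. Each $f\in\mathcal F$ is bell-shaped: $xf'(x)<0$ for $x\ne0$, and $f''(0)<0$.

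Errors are thus centred at their mode, with $\eta_i$ absorbing the location. Normal, logistic, Student and Gumbel densities qualify when their parameters range over compact sets. No moments are required.

We give $\mathcal G$ the topology of locally uniform convergence. The distributions on $[-R,R]^2\times\mathcal F$ carry the weak topology. Both spaces are compact.

### 2.1 Two restrictions on the residuals

For a candidate $\tilde g\in\mathcal G$ define
$$u_t(\tilde g)=y_t-\tilde g(y_{t-1})+\tilde g(y_1),\qquad t=2,\dots,T.\tag{2}$$
Let $\mathcal M(\tilde g)$ be the set of distributions of $(y_1,\dots,y_T)$ that (1) generates with the function $\tilde g$ and any type distribution, whether or not it satisfies F. This set is convex, and $P\in\mathcal M(g)$.

Under any $Q\in\mathcal M(\tilde g)$, the residuals $\tilde u_t=u_t(\tilde g)$ are i.i.d. given the type. Hence
$$E_Q\,\Xi(y_1,\tilde u)=0\tag{3}$$
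for every bounded $\Xi$ that changes sign when two given residuals are interchanged. Also
$$E_Q[w(y_1)\varphi(y_1,\tilde u_2)\varphi(y_1,\tilde u_3)]\ge0\tag{4}$$
for bounded $\varphi$ and bounded $w\ge0$. These are the only properties of $\mathcal M(\tilde g)$ that the proofs of the rates use.

### 2.2 The singularity points

Let $\psi_\beta(x)=(e^{\beta x}-1)/\beta$, with $\psi_0(x)=x$. For $\tau>0$ let $f_{\beta,\tau}$ be the density that solves $f'/f=-\tau\psi_\beta$. For $\beta=0$ it is $N(0,1/\tau)$. For $\beta\neq0$ it is log-gamma: $e^{\beta\varepsilon}$ has a gamma distribution with mean one and shape $\tau/\beta^2$.

We call $(g,\Pi)$ a *singularity point* if $g(y)=y$ and there is a constant $\beta$ such that, $\Pi$-almost surely, $\eta=0$ and $f=f_{\beta,\tau}$ for some $\tau$. The precision $\tau$ may vary across individuals.

Two identities suggest why these points are special. With $x_t=y_t-y_{t-1}$ and $X_t=y_t-y_1$,
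$$\sum_{t=2}^TX_{t-1}x_t=\tfrac12\Big(X_T^2-\sum_{t=2}^Tx_t^2\Big),\qquad \sum_{t=2}^Te^{\beta X_{t-1}}(e^{\beta x_t}-1)=e^{\beta X_T}-1.\tag{5}$$
The left sides are proportional to the scores for linear and for exponential mean reversion. The right sides do not depend on the order of the increments. To first order, therefore, such mean reversion looks like heterogeneity.

## 3 Distance based tests and confidence sets

We test $H_0:g=\tilde g$ with two statistics. The first measures overall fit. Let $\mu$ be the equal mixture of $N(0,1)$ and a point mass at $+\infty$. For distributions on $\mathbb R^T$ with distribution functions $F_P$ and $F_Q$, put
$$d(P,Q)^2=\int(F_P-F_Q)^2\,d\mu^{\otimes T}.$$
The mass at $+\infty$ makes $d$ control all marginal distributions. With $\hat P$ the empirical distribution of the $y_i$, let
$$D_N(\tilde g)=\inf_{Q\in\mathcal M(\tilde g)}d(\hat P,Q).$$

The second statistic looks for local asymmetry. Let $L=(M+1)R$, and fix a smooth probability density $\omega$ supported in $[L+1,L+2]$. Fix a smooth kernel $\kappa$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,s-1$. Put
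$$\lambda=(\log N/N)^{1/(2s+1)},\qquad \kappa_\lambda(x)=\lambda^{-1}\kappa(x/\lambda),$$
$$v(a,b;x)=\kappa_\lambda(a-x)\omega(b)-\kappa_\lambda(b-x)\omega(a).$$
Let $V_i(x;\tilde g)=v(u_{i,2}(\tilde g),u_{i,3}(\tilde g);x)$ and $\mathcal X_N=\{j/N:j\in\mathbb Z,\ |j|\le N^2\}$. With $0/0=0$, define
$$S_N(\tilde g)=\max_{x\in\mathcal X_N}\frac{|\sum_iV_i(x;\tilde g)|}{(\sum_iV_i(x;\tilde g)^2)^{1/2}}.$$

The confidence set is
$$CS_N=\Big\{\tilde g\in\mathcal G:\ \sqrt N D_N(\tilde g)\le\tfrac12+\sqrt{\tfrac12\log(2/\alpha)},\ \ S_N(\tilde g)\le\sqrt{2\log(12N^2/\alpha)}\Big\}.$$
Its envelope is a simultaneous confidence band.

For a compact interval $K$, write $\|h\|_{j,K}=\max_{l\le j}\sup_K|h^{(l)}|$. The radius of a set $\mathcal C$ of functions is
$$\mathrm{rad}_{j,K}(\mathcal C)=\sup_{\tilde g\in\mathcal C}\|\tilde g-g\|_{j,K},$$
where $g$ is the true function and an empty set has radius zero. Probabilities are outer probabilities where necessary.

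**Theorem 1.** *Let $T\ge3$ and let assumptions CI and G hold.*

*a) $\Pr(g\in CS_N)\ge1-\alpha$ for every $N$.*

*b) For every compact interval $K$, uniformly over all processes that also satisfy assumption F with given $R$ and $\mathcal F$,*
$$\mathrm{rad}_{3,K}(CS_N)=O_p(N^{-1/4}).$$

In particular, the local persistence $g'(y)$ is determined at the rate $N^{-1/4}$, simultaneously for all $y\in K$.

The reason that no singularity of higher order can occur is the following. Suppose that a perturbation of $g$ of size $\delta$ satisfies (3) up to $o(\delta^2)$. We construct from it a function $\varphi$ for which the left side of (4) is about $A\delta/2$ for the true residuals and about $-A\delta/2$ for the perturbed ones, with $A>0$. These cannot both be nonnegative.

The next result shows that the slow rate is exceptional.

**Theorem 2.** *Let $T\ge5$ and let assumptions CI, G and F hold. Suppose that $(g_N,\Pi_N)\to(g,\Pi)$, and that the limit is not a singularity point. Then for every compact interval $K$ and $j=0,\dots,3$,*
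$$\mathrm{rad}_{j,K}(CS_N)=O_p\big((\log N/N)^{(s-j)/(2s+1)}\big).$$

Constant sequences are included. The proof gives the same conclusion for shorter panels in the following cases:

- $T\ge3$, if $g(y_1)+\eta\neq y_1$ with positive $\Pi$-probability;
- $T=4$, if $g$ is not the identity;
- $T=4$, if $f$ is nonrandom under $\Pi$ and $(g,\Pi)$ is not a singularity point.

## 4 Optimality of the two rates

**Theorem 3.** *Let $T\ge3$ and $\varsigma>0$, and let $K$ be a compact interval of positive length. Let $\mathcal C_N$ be any CS with coverage at least $1-\alpha$ under all processes that satisfy CI, G and F. Let $(g,\Pi)$ satisfy these assumptions, with types i.i.d. from $\Pi$.*

*a) Let $(g,\Pi)$ be a singularity point with $\tau\in[\tau_0,\tau_1]\subset(0,\infty)$ almost surely. Suppose that $R>|\beta|/\tau_0$ and that, for some $\tau_2>\tau_1+\beta^2$, $\mathcal F$ contains $f_{\beta,\tau}$ for all $\tau\in[\tau_0,\tau_2]$. Then for some $c>0$,*
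$$\liminf_N\ \Pr\nolimits_{g,\Pi}\{\mathrm{rad}_{0,K}(\mathcal C_N)\ge cN^{-1/4}\}\ge1-\alpha-\varsigma.$$

*b) Suppose that $\max_{1\le j\le s}\|g^{(j)}\|_\infty<M$, and that $\int f\log\{f/f(\cdot+x)\}\le Cx^2$ for all $f\in\mathcal F$ and $|x|\le1$. Then there are $c>0$ and $g_N\to g$ in $\mathcal G$ such that*
$$\liminf_N\ \Pr\nolimits_{g_N,\Pi}\{\mathrm{rad}_{0,K}(\mathcal C_N)\ge c(\log N/N)^{s/(2s+1)}\}\ge1-\alpha-\varsigma.$$

Part b) is the usual regression lower bound. For $\beta=0$, part a) uses the path along which the score vanishes in the reparametrization of Kruiniger (2013, 2025). That path is linear, which gives:

**Corollary 1.** *Let $T\ge3$, let CI, G and F hold, and let $\mathcal F$ contain the centred normal densities with variances in an interval of positive length. Then the best uniform rate for the radius of a valid CS is $N^{-1/4}$, both when $g$ ranges over $\mathcal G$ and when $g$ is known to be linear.*

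For $\beta\ne0$, the level $Y_t=e^{\beta y_t}$ at a singularity point follows Gibrat's law with gamma shocks. The alternative that is hard to detect is density-dependent growth, $Y_t=Y_{t-1}e^{-\delta Y_{t-1}}\xi_t$, in a population with a small fraction of fast-growing individuals.

## 5 Concluding remarks

Under assumptions CI, G and F, the quartic root rate of the linear panel AR(1) model is also the worst-case rate of the nonparametric model. With five periods it can arise only at normal and log-gamma random walks. At other points the individual effects cost nothing in rate.

There are limitations. Assumption CI excludes the time-series heteroskedasticity that Kruiniger (2025) allows. Some restriction of this kind is needed, since identification can fail even in the linear model when variances change at a constant rate, cf. Alvarez and Arellano (2022). We do not claim that $s\ge8$ is necessary. The CS is conservative, and its optimality concerns rates rather than constants. Computing $D_N(\tilde g)$ is a convex but infinite-dimensional problem, and we have not studied numerical implementation.

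## Appendix: Proofs

**Notation and two inequalities.**

Write $z=y_1$, $a=u_2(g)=y_2$ and $b=u_3(g)$. For a candidate $\tilde g$, put $h=\tilde g-g$ and $h_z=h-h(z)$. Then
$$\tilde u_t=u_t-h_z(y_{t-1}),\qquad\text{so that}\qquad(\tilde u_2,\tilde u_3)=(a,\ b-h_z(a)).$$
Given the type, the true residuals are i.i.d. with density $p=f(\cdot-g(z)-\eta)$. Under F, the only critical point of $p$ is its mode, which lies in $[-L,L]$.

Let $k(a,b)=E[p(a)p(b)|z]$. We use the same letter for products of three or four factors. Numerical subscripts on $k$, $v$ and test functions denote partial derivatives in the first, second, ... residual argument. Put $K_0=[-L-2,L+2]$. In theorems 1 and 2 we may assume that $K\supset K_0$.

If $\phi$ is a $C^n$ function of $(y_1,\dots,y_n)$ supported in a fixed cube, then
$$|E_P\phi-E_Q\phi|\le C\|\phi\|_{C^n}\,d(P,Q).\tag{A.1}$$
This follows from $\phi(y)=(-1)^n\int1\{y\le x\}\,\partial_1\cdots\partial_n\phi(x)\,dx$ and the Cauchy–Schwarz inequality.

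Let $K^+$ be the $\lambda$-neighbourhood of $K$. If $\phi:\mathbb R\to\mathbb R$ has $\|\phi^{(s)}\|_\infty\le C$, then
$$\|\phi\|_{j,K^+}\le C'\lambda^{-j}(\|\phi\|_{0,K}+\lambda^s),\qquad j\le3.\tag{A.2}$$
To see this, take a subinterval of $K$ of length $\lambda$. On its $\lambda$-neighbourhood, replace $\phi$ by a Taylor polynomial of degree $s-1$. Then rescale and use the equivalence of norms on polynomials.

**Proof of theorem 1a:**

We have $E\,d(\hat P,P)^2\le1/(4N)$. Changing one observation changes $d(\hat P,P)$ by at most $1/N$. The bounded differences inequality of McDiarmid (1989) therefore gives
$$\Pr\{\sqrt N\,d(\hat P,P)>\tfrac12+c\}\le e^{-2c^2}.$$
Moreover $D_N(g)\le d(\hat P,P)$.

For each $x$, the $V_i(x;g)$ are independent and symmetrically distributed. Condition on their absolute values and apply Hoeffding's inequality. Since $\mathcal X_N$ has at most $3N^2$ points,
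$$\Pr\{S_N(g)>c\}\le6N^2e^{-c^2/2}.$$
At the stated critical values each bound equals $\alpha/2$. $\square$

**Reduction to deterministic sequences.**

Let $\mathcal A_N$ be the event that $d(\hat P,P)\le c_0N^{-1/2}$, $S_N(g)\le c_0\sqrt{\log N}$ and $\max_i|y_{i,1}|\le R$. By the bounds just proved, its probability is uniformly close to one when $c_0$ is large. Fix $c_0$.

An *admissible sequence* specifies, for infinitely many $N$, a process $(g_N,\Pi_N)$ that satisfies the assumptions, a sample in $\mathcal A_N$, and a function $\tilde g_N\in CS_N$ for that sample. To prove a rate, it suffices to show that no admissible sequence makes the norm of $h_N=\tilde g_N-g_N$, divided by that rate, tend to infinity.

We pass to subsequences freely. Thus $g_N\to g$, $\tilde g_N\to\tilde g$ and $\Pi_N\to\Pi$, and so $P_N\to P$ weakly. Write $E_N$ for expectation under $(g_N,\Pi_N)$.

There are $Q_N\in\mathcal M(\tilde g_N)$ with $d(P_N,Q_N)=O(N^{-1/2})$. By (A.1),
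$$E_N\,\phi(z,\tilde u)=E_{Q_N}\phi(z,\tilde u)+O(N^{-1/2}).\tag{A.3}$$
This holds uniformly over functions $\phi$ of $z$ and the first $n\le4$ residuals that are supported in a fixed cube and bounded in $C^{n+1}$.

**Lemma 1.** *Along an admissible sequence, $h_N\to0$ locally uniformly.*

**Proof of lemma 1:** Let $h=\tilde g-g$. Pass to the limit in (A.3), using (3) and (4) for a countable dense set of test functions. For $\Pi$-almost every $z$, the kernel
$$\tilde k(a,b)=k(a,b+h_z(a))$$
is then symmetric and positive semidefinite. In particular $\tilde k_{12}(x,x)\ge0$ for all $x$.

Fix such a $z$ and suppose that $h_z\not\equiv0$. Since $h_z(z)=0$, there are a zero $x$ of $h_z$ and points $b_j\to x$ with $h_z(b_j)\ne0$. Symmetry of $\tilde k$ and of $k$ gives
$$k(b,x+h_z(b))=k(b,x)\quad\text{for all }b.\tag{A.4}$$
Hence $\int_0^1k_2(b_j,x+\theta h_z(b_j))\,d\theta=0$. Letting $j\to\infty$ gives $k_2(x,x)=0$. Dividing by $b_j-x$ before taking the limit gives
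$$k_{12}(x,x)+\tfrac12h'(x)k_{22}(x,x)=0.$$
Therefore
$$0\le\tilde k_{12}(x,x)=k_{12}(x,x)+h'(x)k_{22}(x,x)=-k_{12}(x,x)=-E[p'(x)^2|z].$$
So $x$ is almost surely the mode of $p$. Then $k(b,\cdot)$ has a strict global maximum at $x$, which contradicts (A.4) at $b=b_j$. Thus $h$ is constant, and $h(0)=0$. $\square$

**Lemma 2.** *Let $\delta_N=\|h_N\|_{0,K_0}$. Along an admissible sequence, for each $K\supset K_0$ and all large $N$, there is a function $h_N^\circ$ such that*
$$\|h_N^\circ\|_{3,K}\le C\delta_N,\qquad\|h_N-h_N^\circ\|_{j,K}\le C(\lambda^{s-j}+\lambda^{1/2}\delta_N),\quad j\le3.$$
*In particular, $\|h_N\|_{j,K}\le C(\delta_N+\lambda^{s-j})$.*

**Proof of lemma 2:** We drop the index on $h_N$. Define
$$r(a)=\int\omega(b)\,E_N\big[p(a)p(b+h_z(a))-p(b)p(a+h_z(b))\big]\,db.$$
Its derivatives up to order $s$ are uniformly bounded. We first bound $r$ and then solve for $h$.

Fix $x\in\mathcal X_N\cap K$. Let $V$ and $\tilde V$ be the functions of $y$ that define $V_i(x;g_N)$ and $V_i(x;\tilde g_N)$. When applying (A.1) to $\hat P$ and $P_N$, we multiply by a smooth cutoff in $z$ that equals one on $[-R,R]$ and is supported in $K_0$. Bars denote sample means. We have
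$$E_NV=0,\qquad E_N\tilde V=\int\kappa_\lambda(a-x)r(a)\,da=r(x)+O(\lambda^s).$$

Put $\Delta=\|h\|_{0,K}+\lambda^s$. The difference
$$\tilde V-V=-h_z(a)\int_0^1v_2(a,b-\theta h_z(a);x)\,d\theta$$
vanishes unless $a\in K^+$. By (A.2), it is bounded by $C\lambda^{-2}\Delta$, and its $C^3$ norm is at most $C\lambda^{-5}\Delta$. Since $s\geq 8$,
$$N^{-1/2}\le\sqrt{\log N/N}=\lambda^{s+1/2}\le\lambda^{17/2}.$$
So (A.1) yields
$$\big|\overline{\tilde V}-\overline V-E_N\tilde V\big|\le C\lambda^{7/2}\Delta.$$

Next, $E_NV^2\le C\lambda^{-1}$ and $\|V^2\|_{C^3}\le C\lambda^{-5}$, so (A.1) gives $\overline{V^2}\le C\lambda^{-1}$. Both $S_N(g_N)$ and $S_N(\tilde g_N)$ are $O(\sqrt{\log N})$. Hence
$$|\overline V|+|\overline{\tilde V}|\le C\lambda^{s+1/2}(\lambda^{-1/2}+\lambda^{-2}\Delta).$$
Combining these bounds gives $|r(x)|\le C(\lambda^s+\lambda^{7/2}\|h\|_{0,K})$. The mesh of the grid is $1/N\le\lambda^s$, so the bound holds on all of $K$. By (A.2),
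$$\|r\|_{j,K}\le C(\lambda^{s-j}+\lambda^{1/2}\|h\|_{0,K}),\qquad j\le3.\tag{A.5}$$

Now let
$$q(a)=p(a)\int\omega(b)\int_0^1p'(b+\theta h_z(a))\,d\theta\,db.$$
Then $r=h\,E_Nq-r^\circ$, where
$$r^\circ(a)=E_N[h(z)q(a)]+\int\omega(b)\,E_N\Big[p(b)h_z(b)\int_0^1p'(a+\theta h_z(b))\,d\theta\Big]db.$$
The function $q$ is uniformly bounded in $C^3$. Since $z$ and the support of $\omega$ lie in $K_0$, we have $\|r^\circ\|_{3,K}\le C\delta_N$.

By lemma 1, eventually $|h_z|\le1/2$ on $K$. The argument of $p'$ in $q$ then exceeds the mode of $p$ by an amount in $[1/2,\,2L+5/2]$. By the bell shape and compactness of $\mathcal F$, $q$ is negative and uniformly bounded away from zero on $K$.

Put $h^\circ=r^\circ/E_Nq$, so that $h-h^\circ=r/E_Nq$. Inequality (A.5) with $j=0$ gives $\|h\|_{0,K}\le C(\delta_N+\lambda^s)$ for large $N$. Substituting this into (A.5) completes the proof. $\square$

**Lemma 3.** *Suppose that $\delta_N/\lambda^s\to\infty$ along an admissible sequence. Then, along a subsequence, $\gamma_N=h_N/\delta_N$ converges locally uniformly to a nonconstant $\gamma\in C^2(\mathbb R)$. Put $\gamma_z=\gamma-\gamma(z)$. For $\Pi$-almost every $z$:*

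*(i) For $2\le n\le\min(T-1,4)$, with $k$ having $n$ factors, $\sum_{j=2}^n\gamma_z(y_j)k_j$ is a symmetric function of $(u_2,\dots,u_{n+1})$. Here $y_j$ is expressed through $z,u_2,\dots,u_j$ by (2).*

*(ii) The mode of $p$ equals $z$ almost surely given $z$, and $\gamma'(z)\ne0$.*

**Proof of lemma 3:** Convergence follows from lemma 2, the Arzelà–Ascoli theorem and a diagonal argument. The limit is nonconstant because $\gamma(0)=0$ and $\|\gamma\|_{0,K_0}=1$.

Let $w$ and $\Xi$ be smooth and compactly supported, with $\Xi$ antisymmetric in two of its $n$ arguments. We have $E_N[w(z)\Xi(u)]=0$. By (3) and (A.3),
$$E_N[w(z)\Xi(\tilde u)]=O(N^{-1/2})=o(\delta_N).$$
Subtract, divide by $\delta_N\to0$, and take limits:
$$E\Big[w(z)\sum_{j=2}^n\gamma_z(y_j)\,\Xi_j(u)\Big]=0.$$
The coefficient $\gamma_z(y_j)$ does not involve the $j$th argument $u_{j+1}$. Integration by parts, applied to a countable dense set of test functions, gives (i).

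For $n=2$, (i) reads
$$\gamma_z(a)k_2(a,b)=\gamma_z(b)k_2(b,a).\tag{A.6}$$
Choose a zero $x$ of $\gamma_z$ and points $b_j\to x$ with $\gamma_z(b_j)\neq0$. Setting $a=x$ gives $k_2(b_j,x)=0$, and hence $E[p'(x)^2|z]=k_{12}(x,x)=0$. So the mode is $x$ almost surely, and $k_2(a,b)$ has the sign of $x-b$.

Setting $a=z$ in (A.6) gives $k_2(b_j,z)=0$, so $x=z$. Finally, differentiating (A.6) in $a$ at $z$ gives
$$\gamma'(z)k_2(z,b)=\gamma_z(b)\,E[p(b)p''(z)|z].$$
The right side is nonzero at $b=b_j$, so $\gamma'(z)\ne0$. $\square$

**Proof of theorem 1b:**

Suppose that $N^{1/4}\|h_N\|_{3,K}\to\infty$ along an admissible sequence. Since $s\ge8$, we have $\lambda^{s-3}=o(N^{-1/4})$. Lemma 2 then gives $N^{-1/2}=o(\delta_N^2)$. It also shows that $\gamma_N$ is bounded in $C^3$ on compact intervals. So lemma 3 applies, and $\gamma_N\to\gamma$ locally in $C^2$.

*Construction of two test functions.* Choose $z_0$ in the support of the limiting distribution of $z$ with $\gamma'(z_0)\ne0$. By changing the signs of $\delta_N$, $\gamma_N$ and $\gamma$ if necessary, we may assume that $\gamma'(z_0)>0$. There are then $\sigma,\ell>0$ such that $\gamma_N'\ge\sigma$ on $I=[z_0-2\ell,z_0+2\ell]$ for large $N$.

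Take a smooth $w\ge0$ supported in $[z_0-\ell,z_0+\ell]$ with $w(z_0)>0$. Take a smooth, nonzero $\chi\ge0$ supported in $(0,\sigma\ell^2/16)$. Suppressing dependence on $N$ and $z$, put
$$\psi(a)=\gamma_N(a)-\gamma_N(z),\qquad H(a)=\int_z^a\psi,\qquad\varphi(a)=\psi(a)\chi(H(a)),$$
$$Z(x,x')=\int_x^{x'}\chi(\theta)\chi(x+x'-\theta)\,d\theta.$$
For $a,b\in I$, define
$$\Xi=w(z)Z(H(a),H(b)),\qquad\Theta=w(z)\varphi(a)\varphi(b),$$
and let both be zero otherwise.

On $I$ we have $H(a)\ge\sigma(a-z)^2/2$. Hence both functions vanish unless $a$ and $b$ are within $\ell/2$ of $z$. They are therefore bounded in $C^3$ as functions of $(z,a,b)$, and they converge in $C^2$.

The function $\Xi$ is antisymmetric in $(a,b)$. Since $Z_2-Z_1=2\chi(x)\chi(x')$,
$$\tfrac12\{\psi(a)\Xi_2(a,b)+\psi(b)\Xi_2(b,a)\}=\Theta(a,b).\tag{A.7}$$

*Two limits.* Evaluate all objects at $\gamma$ and $(g,\Pi)$. By (A.6), $\Lambda(a,b)=\psi(a)k_2(a,b)$ is symmetric. Integration by parts in $b$ and (A.7) give
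$$E[\psi(a)^2\Xi_{22}]=-E\iint\psi(a)\Xi_2\Lambda=-E\iint\Theta\Lambda=E[\psi(a)\Theta_2].$$
Call this common value $A$. We have
$$\Theta\Lambda=w(z)\,\psi(a)^2\chi(H(a))\chi(H(b))\;\psi(b)k_2(a,b).$$
On $I$, $\psi(b)$ has the sign of $b-z$. By lemma 3(ii), $k_2(a,b)$ has the opposite sign. So $\Theta\Lambda\le0$, with strict inequality on a set of positive measure. Thus $A>0$.

*The contradiction.* Exchangeability of $(a,b)$ and (A.7) give $E_N\Xi=0$ and $E_N[\psi(a)\Xi_2]=E_N\Theta$. By (3), (A.3) and Taylor's theorem,
$$o(\delta_N^2)=E_N\,\Xi(a,b-\delta_N\psi(a))=-\delta_NE_N\Theta+\tfrac12\delta_N^2(A+o(1)).$$
Therefore
$$E_N\Theta=\delta_N(A/2+o(1)).$$
Using (A.3) and Taylor's theorem again,
$$E_{Q_N}\Theta(\tilde u_2,\tilde u_3)=E_N\Theta-\delta_N(A+o(1))=-\delta_N(A/2+o(1)).$$
By (4), both $E_N\Theta$ and $E_{Q_N}\Theta(\tilde u_2,\tilde u_3)$ are nonnegative. This is impossible for large $N$. $\square$

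**Proof of theorem 2:**

If the claim fails, lemma 2 gives an admissible sequence with limit $(g,\Pi)$ and $\delta_N/\lambda^s\to\infty$. We show that lemma 3 then forces $(g,\Pi)$ to be a singularity point.

*Three periods.* By lemma 3(ii), $g(y_1)+\eta=y_1$ almost surely.

*Four periods.* Fix a $z$ for which lemma 3 holds, and measure the residuals from $z$. They are then i.i.d. with density $f$ given the type. Put
$$\psi(a)=\gamma(z+a)-\gamma(z),\qquad G(a)=g(z+a)-g(z).$$
With $k(a,b,c)=E[f(a)f(b)f(c)|z]$, lemma 3(i) says that
$$\psi(a)k_2+\psi(b+G(a))k_3\tag{A.8}$$
is symmetric in $(a,b,c)$. Interchanging $b$ and $c$ gives
$$\Gamma(a,b)k_3=\Gamma(a,c)k_2,\qquad\text{where }\Gamma(a,b)=\psi(b+G(a))-\psi(a).\tag{A.9}$$

At $c=0$ we have $k_3=0$, while $k_2\ne0$ for $b\ne0$. Hence $\psi(G(a))=\psi(a)$ for all $a$. Differentiating (A.9) in $c$ at zero gives
$$\Gamma(a,b)\,k_{33}(a,b,0)=\psi'(G(a))\,k_2(a,b,0).$$
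Here $k_{33}(a,b,0)<0$ and $\psi$ is nonconstant, so $\psi'(G(a))\ne0$.

Thus $\psi$ is injective near every fixed point of $G$. Since $\psi\circ G=\psi$, the set of fixed points is open. It is also closed and contains zero, so $G(a)=a$ for all $a$. We conclude that $g(y)=y$ and that $\eta=0$ almost surely.

Interchanging $a$ and $b$ in (A.8) now gives $\psi(a)k_2=\psi(b)k_1$. By symmetry of $k$, also $\psi(b)k_3=\psi(c)k_2$. Comparison with (A.9) shows that
$$\Gamma(a,b)\psi(c)=\Gamma(a,c)\psi(b).$$
Differentiate in $c$ at zero, and then in $a$ at zero:
$$\psi'(0)\{\psi'(b)-\psi'(0)\}=\psi''(0)\psi(b).$$
So $\psi=\psi'(0)\psi_\beta$ with $\beta=\psi''(0)/\psi'(0)$. It follows that $\gamma''=\beta\gamma'$ on $\mathbb R$, and hence $\beta$ does not depend on $z$.

*Five periods.* Let
$$W(a,b)=\psi(a)f(a)f'(b)-\psi(b)f'(a)f(b).$$
With four residuals $(a,b,c,e)$, lemma 3(i) says that
$$\psi(a)k_2+\psi(a+b)k_3+\psi(a+b+c)k_4$$
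is symmetric. Interchanging $a$ and $b$ gives $E[W(a,b)f(c)f(e)|z]=0$ for all arguments.

Apply the operator $\psi(c)\partial_e-\psi(e)\partial_c$ and set $(c,e)=(a,b)$. This gives $E[W(a,b)^2|z]=0$. By continuity, $W\equiv0$ almost surely. If $f$ is nonrandom, $W\equiv0$ is just (A.6), and the fifth period is not needed.

Finally, $W\equiv0$ means that $f'/f=-\tau\psi_\beta$ for some $\tau$, which is positive by the bell shape. So $(g,\Pi)$ is a singularity point. $\square$

**Proof of theorem 3a:**

For small $\delta>0$ we construct a process that satisfies CI, G and F and has two properties. Its function $g_\delta$ satisfies $\|g_\delta-g\|_{0,K}=\delta\|\psi_\beta\|_{0,K}$. Its squared Hellinger distance from the true process is $O(\delta^4)$ per individual.

Take $\delta$ to be a sufficiently small multiple of $N^{-1/4}$. The two sample distributions are then within $\varsigma$ in total variation. So $g_\delta\in\mathcal C_N$ with probability at least $1-\alpha-\varsigma$ under the truth, which proves the claim.

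We keep the distribution of $(z,\tau)$ and argue conditionally on it. All bounds are uniform in $(z,\tau)$.

*The case $\beta=0$.* Take $g_\delta(y)=(1-\delta)y$, errors $N(0,(1-\delta)/\tau)$, and $\eta=\delta z+\zeta$ with $\zeta\sim N(0,\delta/\tau)$. Let $\iota$ be a vector of ones, and let $B$ have ones below the diagonal and zeros elsewhere, so that $B+B'=\iota\iota'-I$.

With $x$ the vector of increments, $(I+\delta B)x$ is centred normal under both processes. Its covariance matrices under the alternative and under the truth are, respectively,
$$\tau^{-1}\{(1-\delta)I+\delta\iota\iota'\}\qquad\text{and}\qquad\tau^{-1}\{(1-\delta)I+\delta\iota\iota'+\delta^2BB'\}.$$
The squared Hellinger distance is therefore $O(\delta^4)$. Conditioning $\zeta$ on $|\zeta|\le R/2$ enforces F and adds an exponentially small term.

*The case $\beta\ne0$.* Let $\chi_0$ be smooth, equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. Put
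$$g_\delta(y)=y-\frac\delta\beta\Big\{e^{\beta y}\chi_0\big(\beta y+\tfrac12\log\delta\big)-1\Big\}.$$
The function $g_\delta(y)-y$ and its derivatives are uniformly $O(\sqrt\delta)$. So $g_\delta\in\mathcal G$ for small $\delta$.

Let $f=f_{\beta,\tau}$, $\nu=\tau/\beta^2$ and $\pi=\nu\delta e^{\beta z}$. Give every individual the intercept $-\delta/\beta$. Let the error density be $f$ with probability $1-\pi$, and $f^+(x)=e^{\beta x}f(x)$ with probability $\pi$. The density $f^+$ is $f_{\beta,\tau+\beta^2}$ translated by $\beta^{-1}\log(1+1/\nu)$. This translation is at most $|\beta|/\tau_0$ in absolute value. Absorbing it into $\eta$ shows that F holds.

Let $U=\prod_t(1+e^{\beta x_t})$. Every moment of $U$ is bounded under both processes, because the increments differ by bounded amounts from draws from $f$ or $f^+$. So $\Pr(U>\delta^{-1/4})=O(\delta^4)$ under both.

On $\{U\le\delta^{-1/4}\}$ the cutoff is inactive for small $\delta$. There, the errors of the alternative process equal $x_t+d_t$, with
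$$d_t=\delta e^{\beta z}e^{\beta X_{t-1}}/\beta=O(\delta U).$$
Up to a constant, $\log f(x)=\nu(\beta x-e^{\beta x})$. The second identity in (5) therefore gives
$$\prod_t\frac{f(x_t+d_t)}{f(x_t)}=1-\pi(e^{\beta X_T}-1)+O(\delta^2U^2),$$
$$\prod_t\frac{f^+(x_t+d_t)}{f(x_t)}=e^{\beta X_T}\{1+O(\delta U)\}.$$
When these are averaged with weights $1-\pi$ and $\pi$, the terms of order $\delta$ cancel. The likelihood ratio on this event is thus $1+O(\delta^2U^2)$. Together with the tail bounds, this makes the squared Hellinger distance $O(\delta^4)$. $\square$

**Proof of theorem 3b:**

Choose $J\asymp1/\lambda$ disjoint intervals $[x_j-\lambda,x_j+\lambda]$ in $K\setminus\{0\}$. Put
$$g_{[j]}=g+c_1\lambda^s\kappa((\cdot-x_j)/\lambda).$$
For small $c_1$ these functions lie in $\mathcal G$. Any two of them are $c\lambda^s$ apart on $K$, where $c=c_1\|\kappa\|_\infty$.

Condition on the types and use the chain rule. The Kullback–Leibler divergence of the sample distribution under $g_{[j]}$ from that under $g$ is then at most
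$$CN\sum_{t<T}E_{g_{[j]},\Pi}\,(g_{[j]}-g)^2(y_t).$$
For $t\ge2$, $y_t$ has a bounded density. For $t=1$, the distribution of $y_t$ does not depend on $j$, and the intervals are disjoint. Hence the average divergence over $j$ is at most $Cc_1^2N\lambda^{2s+1}=Cc_1^2\log N$.

By Fano's inequality, any rule for guessing $j$ has average error probability at least
$$1-\frac{Cc_1^2\log N+\log2}{\log J}.$$
This exceeds $1-\varsigma$ for small $c_1$ and large $N$. A CS that covers $g_{[j]}$ and has radius below $c\lambda^s$ reveals $j$. So, for some $j$, the radius is at least $c\lambda^s$ with probability at least $1-\alpha-\varsigma$. Take $g_N=g_{[j]}$. $\square$
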